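\documentclass[conference,a4paper]{IEEEtran}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{corollary}[theorem]{Corollary}
\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb, booktabs}
\usepackage[noadjust]{cite}
    \def\ee{\varepsilon}
    \def\EE{{\mathbf E}}
    \def\mS{m_{\mathrm{SSS}}}
    \def\mI{m_{\mathrm{irr}}}
    \DeclareMathOperator\Prob{Prob}
    \DeclareMathOperator\Pool{Pool}
    \DeclareMathOperator\Cost{Cost}
    \DeclareMathOperator\Avg{Avg}
    \DeclareMathOperator\KL{KL}

\begin{document}

\title{Group Testing without False Negatives:
    A Tight Converse for $\theta$ Near $1$, and
    Fewer Tests When $k$ Is Known Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    Wang, Gabrys, and Guruswami find $k = n^\theta$ randomly infected
    persons among $n$ with about $\ln(2)^{-2} k \ln n$ nonadaptive
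    tests, a quick decoder, and no false negatives.  They ask whether
    the scalar can be lowered.  We show that the answer can depend on
    whether $k$ is trusted exactly.  Suppose that false negatives are
    forbidden on every set of at most $k + 1$ infected persons.  Then no
    matrix and no decoder can lower the scalar, provided that $\theta$
    is close enough to $1$.  The corresponding tight bound holds for
    every $\theta$ if the error probability must be $o(n^{-\alpha})$ for
    a large constant $\alpha$.  Suppose instead that $k$ is trusted.
    Then, for every $\theta$, we come within a factor $1 + \varepsilon$
    of the information-theoretic minimum with a decoder that is never
    wrong and gives up with vanishing probability.  It takes
    $O(k \ln n)$ operations with a precomputed table of polynomial size,
    and is sub-$n$ without one.  If $k + \Delta$ arbitrary persons are
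    infected, any answer it gives has $O(\Delta)$ mistakes.
\end{abstract}

\section{Introduction}

    % why one-sided guarantees
    When group testing (GT) is used for screening, missing an infection
    is usually worse than raising a false alarm.  The COMP decoder
    \cite{AJS19} never misses one, because it clears only the persons
    who appear in a negative test.  On a random matrix with a
    near-constant number of tests per person, COMP needs about
    $\ln(2)^{-2} k \ln n$ tests to identify $k = n^\theta$ infected
    persons exactly \cite{JAS19}.

    % the question
    Wang, Gabrys, and Guruswami \cite{WGG24} reach the same scalar with
    the same guarantee in $O(k \ln n)$ operations.  They do so by tuning
    the binary splitting scheme of Price--Scarlett \cite{PrS20} and
    Cheraghchi--Nakos \cite{ChN20} (hereafter PCNS), and they ask how
    far the scalar can be lowered.  There appears to be room.  With no
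    demand on speed or on the type of error, the optimal number of tests
    is \cite{CGH20, CGH21}
    \[
        \mS \coloneqq \max \Bigl( k \log_2 \frac nk,\,
            \frac{k \ln k}{\ln(2)^2} \Bigr).
    \]

    % known converses
    The known converses do not say whether this room can be used without
    losing the guarantee.  Those in \cite{Ald17, JAS19} concern
    particular random matrices.  M\'ezard and Toninelli \cite{MeT11}
    treat all matrices, but they bound the \emph{expected number} of
    false positives, which can be large even though there usually are
    none.  As far as we know, the best lower bound for COMP over all
    matrices has been $\mS$ itself.  For constant $k$, D'yachkov et al.\
    \cite{DVP15} pose the analogous problem of improving on the counting
    bound.

\begin{table}
    {\centering
    \caption{Nonadaptive GT with vanishing error probability.
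        Factors $1 \pm \ee$ are omitted.}             \label{tab:compare}
    \def\arraystretch{1.2}
    \tabcolsep3pt
    \begin{tabular}{cccc}
        \toprule
        result & number of tests & operations & safe up to \\
        \midrule
        COMP \cite{JAS19}
        & $\ln(2)^{-2} k \ln n$ & $O(n \ln n)$ & $n$ \\
        PCNS \cite{PrS20, ChN20}
        & $O(k \ln n)$ & $O(k \ln n)$ & $n$ \\
        {\cite[Theorem~1]{WGG24}}
        & $\ln(2)^{-2} k \ln n$ & $O(k \ln n)$ & $n$ \\
        SPIV \cite{CGH21}
        & $\mS$ & $n^{O(1)}$ & not claimed \\
        Theorem~\ref{thm:SSS}
        & $\mS$ & $O(k \ln n)^\triangleright$ & $k$ \\
        \midrule
        converse in \cite{CGH21}
        & $\geq \mS$ & any & not required \\
        Theorem~\ref{thm:COMP}$^\star$
        & $\geq \ln(2)^{-2} k \ln n$ & any & $k + 1$ \\
        \bottomrule
    \end{tabular}\par}
    \smallskip \scriptsize
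    ``Safe up to $K$'' means no false negatives whenever at most $K$
    persons are infected.
    $^\triangleright$With a precomputed table of size $n^{O(1)}$.
    $^\star$For $\theta$ close to $1$.
\end{table}

    % contribution
    In this work, we prove that COMP's number of tests is optimal over
    all matrices when $\theta$ is close to $1$.  The obstacle is that a
    matrix may produce its false positives in rare, large clumps.  We
    show that clumps require correlated tests, and that the correlation
    wastes more than the clumps save.  The converse applies as soon as
    the decoder must tolerate one more infection than expected.  We then
    show that this one infection matters.  With $k$ trusted, a
    modification of PCNS reaches $\mS$ for every $\theta$ and checks its
    own answer in sub-$n$ time.  See Table~\ref{tab:compare}.

    % organization
    Section~\ref{sec:state} gives the definitions and the theorems.
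    Section~\ref{sec:MT} reviews the first-moment converse.
    Sections \ref{sec:COMP} and~\ref{sec:SSS} prove Theorems
    \ref{thm:COMP} and~\ref{thm:SSS}, respectively.

\section{Problem Statement and Main Results}           \label{sec:state}

    Fix $\theta \in (0, 1)$ and let $k = \lfloor n^\theta \rfloor$.  A
    \emph{measurement matrix} specifies $m$ tests on $n$ persons.  Test
    $t$ is positive if and only if the set $\Pool(t)$ of its
    participants meets the infected set $S$.  A \emph{decoder} reads the
    outcomes and either declares a set or gives up.  Its \emph{error
    probability} is the probability that it does not declare $S$ when
    $S$ is a uniformly random $k$-set.  It is \emph{safe up to $K$} if,
    for every $S$ with $|S| \leq K$, it gives up or declares a superset
    of $S$.

    \begin{theorem} [COMP's code rate is optimal]       \label{thm:COMP}
        There is an absolute constant $c_0 \in (0, 1/2)$ such that the
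        following holds.  Fix $\theta \in (0, 1)$ and $\alpha \geq 0$
        with $1 - \theta \leq c_0 (1 + \alpha)$.  Every sequence of
        measurement matrices that
        (a) pairs with decoders, of any complexity, that are safe up to
            $k + 1$ and
        (b) has error probability $o(n^{-\alpha})$ under these decoders
        must perform
        \[ m \geq (1 - o(1)) (1 + \alpha) \ln(2)^{-2} k \ln n \]
        tests.
    \end{theorem}

    The bound is tight.  Take $d = \lceil (1 + \alpha) \log_2 n + \ln
    \ln n \rceil$ batches of $\lceil k / \ln 2 \rceil + 1$ tests, and
    put each person in one random test per batch.  Each test is positive
    with probability at most $1/2$, so COMP errs with probability at most
    $n 2^{-d} = o(n^{-\alpha})$.

    The case $\alpha = 0$ settles the scalar for $\theta \geq 1 - c_0$,
    and the case $\alpha \geq 1/c_0$ covers every $\theta$.  Our $c_0$
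    is very small, and we do not settle the case where $\alpha = 0$ and
    $\theta < 1 - c_0$.  There we obtain the following.

    \begin{corollary}                                    \label{cor:gap}
        Fix $\theta < 1 - c_0$.  Safety up to $k + 1$ with vanishing
        error probability requires $m \geq (1 - o(1)) (1 - c_0)^{-1}
        \ln(2)^{-2} k \ln k$.
    \end{corollary}

    Thus safety up to $k + 1$ costs a constant factor more than $\mS$
    for all $\theta \geq \ln 2 / (1 + \ln 2) \approx 0.41$.  The next
    theorem shows that safety up to $k$ is free.

    \begin{theorem} [Attaining SSS's code rate]          \label{thm:SSS}
        Fix $\theta \in (0, 1)$ and $\ee > 0$.  There are constants $C,
        \beta > 0$ such that, for $n$ large enough, some measurement
        matrix
        (a) performs $m \leq (1 + \ee) \mS$ tests and pairs with a
            decoder that
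        (b) takes $O(k \ln n)$ operations given a table of size
            $n^{O(1)}$ that depends only on the matrix, and
            $O(n^{1-\beta} \ln n)$ operations without it,
        (c) for every infected set $S$ of any size, gives up or declares
            a $k$-set $\hat S$ with
            \[ |S \mathbin\triangle \hat S| \leq C (|S| - k), \]
        and (d) has vanishing error probability.
    \end{theorem}

    By (c), the decoder never declares a wrong set when $|S| \leq k$.
    Part (a) is optimal, since with $(1 - \ee) \mS$ tests every decoder
    errs with probability tending to $1$ \cite[Theorem~1.1]{CGH21}.  The
    constants in (b), including the exponent of the table size, depend
    on $\theta$ and $\ee$ and are large.  As in \cite{WGG24}, the matrix
    is described by a hash function that is evaluated at unit cost.
    Part (c) holds for every hash function, and (d) holds for a random
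    one.

\section{M\'ezard--Toninelli's Strategy}                  \label{sec:MT}

    We also write $z$ for the set of tests that person $z$ joins.  We
    say that $S$ \emph{hides} $z$ if $z \notin S$ and every test of $z$
    is positive.  Then $S$ and $S \cup \{z\}$ produce the same outcomes,
    so a decoder that is safe up to $k + 1$ cannot declare the $k$-set
    $S$.  Under the hypotheses of Theorem~\ref{thm:COMP}, a random
    $k$-set therefore hides someone with probability $o(n^{-\alpha})$.
    This is all that we will use.  Put
    \[ L \coloneqq (1 + \alpha) \ln n, \qquad N \coloneqq n/k. \]
    Then $\ln N = \Theta(L)$ and $\ln N \leq c_0 L + o(1)$.  We may
    assume that $m \leq 3kL$.

\subsection{Cleaning up the matrix}

    The following reductions are standard; cf.\ \cite{CGH21}.  Let each
    person \emph{arrive} according to an independent Poisson process of
    rate $p \coloneqq (k - k^{2/3})/n$ on the time interval $[0, 1]$.
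    Those who arrive are infected.  Except with probability
    $n^{-\omega(1)}$, there are at most $k$ of them.  Adding random
    persons then yields a uniform $k$-set, and a hidden person stays
    hidden with probability at least $1/2$.  So the arrivals, too, hide
    someone with probability $o(n^{-\alpha})$.

    The \emph{load} of test $t$ is $\nu_t \coloneqq p |\Pool(t)|$.
    Delete the tests with load above $\ln^2 n$; they are all positive
    except with probability $n^{-\omega(1)}$.  There remain $O(n \ln^3
    n)$ person--test incidences.  Delete the $o(n)$ persons who join
    more than $\ln^4 n$ tests.  Finally, as long as some pool has fewer
    than $\ln^6 n$ persons, delete these persons and the emptied test.
    This removes at most $m \ln^6 n = o(n)$ persons.  Deleting persons
    cannot raise the probability that someone is hidden.

    Let $V$ be the remaining population, so that $|V| = (1 - o(1)) n$
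    and $k' \coloneqq p |V| = (1 - o(1)) k$.  Let $P$ be the law of the
    infected subset of $V$.  Under $P$, someone is hidden with
    probability $\delta = o(n^{-\alpha})$.

\subsection{The cost of hiding a person}

    Test $t$ is positive with probability $e^{-\gamma_t}$, where
    $\gamma_t \coloneqq -\ln(1 - e^{-\nu_t})$.  For a set $T$ of tests,
    put $\Cost(T) \coloneqq \sum_{t \in T} \gamma_t$.  We write $\Avg$
    for the average over $z \in V$.  Double counting gives, for any $f$,
    \begin{equation}
        \Avg \sum_{t \in z} f(t)
        = \frac1{k'} \sum_t \nu_t f(t).               \label{for:double}
    \end{equation}

    Call a test \emph{regular} if $0.6 \leq \nu_t \leq 0.8$; it then has
    $0.59 \leq \gamma_t \leq 0.8$.  Let $\mI$ be the number of irregular
    tests.  The function $-\nu \ln(1 - e^{-\nu})$ tends to $0$ at both
    ends of $(0, \infty)$ and attains its maximum $\ln(2)^2$ only at
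    $\nu = \ln 2$.  Hence, for an absolute constant $c_1 \in (0, 1/10)$,
    \begin{equation}
        \Avg \Cost(z)
        \leq \frac {\ln(2)^2 m - c_1 \mI} {k'}.         \label{for:cost}
    \end{equation}

\subsection{Section wrap up}

    By the FKG inequality, all tests of $z$ are positive with
    probability at least $e^{-\Cost(z)}$.  Together with
    \eqref{for:cost}, this is the first-moment bound of \cite{MeT11}.
    It suggests that $\Avg \Cost(z) \geq L$, which would give
    Theorem~\ref{thm:COMP}.  However, a few arrivals may hide about $N$
    persons at once, so the first moment may overestimate $\delta$ by a
    factor of $N$.  Correspondingly, \cite{CGH21} obtains $\ln k$ where
    we want $\ln n$.

\section{Our Change to Prove Theorem~\ref{thm:COMP}}    \label{sec:COMP}

    We pick a random person, hide this person on purpose, and ask an
    observer of the infected set who was picked.  Clumps matter only
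    when the observer is confused.  We will pay for the confusion with
    the slack in the FKG inequality.  Planting and then inferring is a
    familiar device; see, e.g., \cite{MNS22}.

\subsection{What does confusion cost?}

    \begin{lemma}                                    \label{lem:entropy}
        Let $A \subseteq V$.  For each $z \in A$, let $S_z$ be a random
        set obtained by adding at most $1 + \ln^4 n$ persons to a set
        $S_0$ of law $P$.  Suppose that $S_z$ hides $z$ with probability
        $1 - o(1)$, uniformly in $z$.  Let $D_z$ be the Kullback--Leibler
        divergence of the law of $S_z$ from $P$.  Fix a rule that maps
        sets to persons, and let $e_z$ be the probability that it does
        not map $S_z$ to $z$.  Then
        \[ \sum_{z \in A} (D_z + e_z \ln N) \geq |A| L - o(nL). \]
    \end{lemma}

    \begin{IEEEproof}
        We may assume that $|A| \geq n / \ln n$.  Let $Z \in A$ be
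        uniform and let $Q$ be the law of $S_Z$.  The mean of $D_Z$ is
        \[ \KL(Q \| P) + \ln |A| - H(Z \mid S_Z). \]
        Someone is hidden with probability $1 - o(1)$ under $Q$ and
        $\delta$ under $P$.  By data processing, $\KL(Q \| P) \geq
        \alpha \ln n - o(L)$.  So the first two terms sum to at least $L
        - o(L)$.

        If $S_0$ hides nobody, then everyone hidden by $S_Z$ shares a
        test with an added person.  So, with probability $1 - o(1)$, $Z$
        is one of at most $(1 + \ln^4 n) \ln^6(n) / p = N^{1+o(1)}$
        hidden persons.  To describe $Z$ given $S_Z$, say whether the
        rule is right.  If it is not, give the index of $Z$ in this
        short list when possible, and in $V$ otherwise.  This shows that
        $H(Z \mid S_Z) \leq \EE[e_Z] \ln N + o(L)$.
    \end{IEEEproof}

\subsection{Planting a hidden person}

    To \emph{plant} a set $T$ of tests, run the usual arrivals, which
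    form $S_0$.  Independently for each $t \in T$, draw a uniform $x_t
    \in \Pool(t)$ and run a clock that rings at time $s$ with hazard
    rate $\nu_t y_t(s)$, where
    \[ y_t(s) \coloneqq \frac 1 {e^{\nu_t (1 - s)} - 1}. \]
    If $t$ is still negative when its clock rings, it \emph{summons}
    $x_t$, who arrives at once.  Every clock rings before time $1$, so
    all of $T$ ends up positive.  For a single test, this is the Doob
    transform that conditions the test to be positive.

    An arrival that turns $j$ regular tests of $T$ positive earns a
    \emph{bonus} of $(j - 1)^+$.  Let $F$ be the total bonus.

    \begin{lemma}                                      \label{lem:plant}
        The divergence of the planted infected set from $P$ is at most
        $\Cost(T) - \EE[F]/5$.
    \end{lemma}

    \begin{IEEEproof}
        Let $R_s$ be the set of tests of $T$ that are negative just
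        before time $s$.  Person $x$ arrives at rate $p M_x(s)$, where
        \[ M_x(s) \coloneqq 1 + \sum_{t \in x \cap R_s} y_t(s). \]
        By the likelihood formula for point processes
        \cite[Chapter~VI]{Bre81}, the log-density of the arrival history
        with respect to the unplanted one is
        \[
            \sum_{\text{arrivals } (x, s)} \ln M_x(s)
            - \int_0^1 \sum_{t \in R_s} \nu_t y_t(s) \, ds.
        \]
        The function $\ln(1 + y_t(s))$ has derivative $\nu_t y_t(s)$ and
        equals $\gamma_t$ at $s = 0$.  So the log-density equals
        \[
            \Cost(T) - \sum_{\text{arrivals } (x, s)} \ln \frac
            {\prod_{t \in x \cap R_s} (1 + y_t(s))}
            {1 + \sum_{t \in x \cap R_s} y_t(s)}.
        \]
        Build each fraction one test at a time, regular tests first.
        Appending a term $y$ to terms of sum $Y$ multiplies the fraction
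        by $1 + yY / (1 + y + Y) \geq 1$.  Regular tests have $y_t \geq
        0.8$, so each regular test after the first contributes a factor
        of at least $1 + 0.64/2.6 > e^{1/5}$.  Take expectations, and
        pass from the history to the set by data processing.
    \end{IEEEproof}

    Unless stated otherwise, $S_z$ is the result of planting $T = z$,
    and $g(z)$ is the mean bonus.  Person $z$ arrives with probability
    at most $p + \ln^4 n / \ln^6 n = o(1)$ and is hidden otherwise.  So
    Lemma~\ref{lem:entropy} applies, with
    \begin{equation}
        D_z \leq \Cost(z) - g(z)/5.                       \label{for:Dz}
    \end{equation}

\subsection{A small bonus means weak correlation}

    Let $z^\circ$ be the set of regular tests of $z$.  Let $z^*$ consist
    of those $t \in z^\circ$ that, when $z$ is planted, are still
    negative at time $1/20$ with probability at least $3/4$.  Put
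    \begin{align*}
        a_{tt'} & \coloneqq p |\Pool(t) \cap \Pool(t')|, \\
        \iota(z) & \coloneqq \sum_{t \in z \setminus z^\circ}
            \Bigl( \gamma_t + \frac{\nu_t}{e^{\nu_t} - 1} \Bigr).
    \end{align*}
    Let $K$ be the number of summonses issued by irregular tests.  Sums
    over $t \neq t'$ are over ordered pairs.

    \begin{lemma}                                     \label{lem:tangle}
        We have $\EE[K] \leq \iota(z)$,
        \[
            |z^\circ \setminus z^*| \leq 8 (g(z) + \iota(z)),
            \quad\text{and}\quad
            \sum_{t \neq t' \in z^*} a_{tt'} \leq 50 g(z).
        \]
    \end{lemma}

    \begin{IEEEproof}
        The ringing time of $t$ has density $\nu_t e^{-\nu_t (1-s)} / (1
        - e^{-\nu_t})$.  With probability $e^{-\nu_t s}$, no usual
        arrival has hit $t$ by time $s$.  Integrating, $t$ summons with
        probability at most $\nu_t / (e^{\nu_t} - 1)$.  This is the
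        first claim.

        Before time $1/20$, the usual arrivals and its own clock turn a
        regular test positive at rate $\nu_t (1 + y_t) \leq 2$.  So each
        $t \in z^\circ \setminus z^*$ is, with probability at least $1/4
        - 1/10 > 1/8$, turned positive by a person whom another test
        summoned.  At most $F + K$ tests of $z^\circ$ turn positive in
        this way.  This is the second claim.

        For the third, let $j_x(s) \coloneqq |x \cap z^\circ \cap R_s|$.
        Since $M_x \geq 0.8 j_x$,
        \begin{align*}
            g(z)
            & = \EE \int_0^1 \sum_x p M_x(s) (j_x(s) - 1)^+ \, ds \\
            & \geq 0.8 \, \EE \int_0^1
                \sum_{t \neq t' \in z^\circ \cap R_s} a_{tt'} \, ds.
        \end{align*}
        For $s \leq 1/20$, any two tests of $z^*$ both lie in $R_s$ with
        probability at least $1/2$.  Finally, $0.8 \cdot \frac1{20}
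        \cdot \frac12 = \frac1{50}$.
    \end{IEEEproof}

    Define the \emph{waste} of the matrix as
    \[ W \coloneqq \Avg g(z) + \mI / k'. \]
    By \eqref{for:cost} and \eqref{for:Dz}, waste lowers the average
    divergence by at least $c_1 W$.  Our goal is a rule that errs with
    probability $O(W/L) + o(1)$, for then confusion costs only $O(c_0 W)
    + o(L)$.  It is essential that every estimate be linear in $W$.

    Put $\tau_t \coloneqq p |\{x : t \in x^\circ \setminus x^*\}|$ and
    \[ u(z) \coloneqq g(z) + \iota(z) + \sum_{t \in z^\circ} \tau_t. \]
    By \eqref{for:double}, $\Avg \iota(z) \leq 2 \mI / k'$, and the last
    sum has average at most $0.8 \Avg |z^\circ \setminus z^*|$.  So
    Lemma~\ref{lem:tangle} gives
    \begin{equation}
        \Avg u(z) \leq 15 W.                               \label{for:u}
    \end{equation}

\subsection{How many persons are hard to recognize?}

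    Let $\kappa \coloneqq 10^{-4}$.  We will choose $c_0 \leq \kappa/4$,
    so that $3 \ln N \leq \kappa L$.  Call $z$ \emph{cheap} if $\Cost(z)
    \leq (1 + \kappa) L$.  We set aside three kinds of cheap persons.

    The first kind consists of those $z$ for which some $z' \neq z$ has
    $\Cost(z \setminus z') < L - 3 \ln N$.  To hide such a $z$, plant $z
    \setminus z'$ and then infect $z'$.  Since $P$ is a product measure,
    infecting $z'$ adds at most $-\ln(1 - e^{-p}) = \ln N + O(1)$ to the
    divergence.  Thus $D_z + \ln N \leq L - \ln N + O(1)$ for this way
    of hiding.  By Lemma~\ref{lem:entropy} with $e_z \leq 1$, there are
    $o(n)$ persons of the first kind.

    The second kind consists of those with $u(z) > \kappa L$.  By
    \eqref{for:u}, there are at most $15 |V| W / (\kappa L)$ of them.

    Call the other cheap persons \emph{clean}.  A clean $z$ has
    $(1 - 2\kappa) L \leq \Cost(z^\circ) \leq (1 + \kappa) L$, and it has
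    $\Cost(z \cap z') \leq 2 \kappa L$ for all $z' \neq z$.  Therefore
    \begin{equation}
        L \leq |z^\circ| \leq 2L
        \quad\text{and}\quad
        |z^\circ \cap z'| \leq 4 \kappa L.             \label{for:clean}
    \end{equation}

    Two clean persons share few tests, but the persons summoned for one
    may still join the tests of the other.  To measure this, put
    $a^*_{tt'} \coloneqq p |\{x : t, t' \in x^*\}|$ for $t \neq t'$, put
    $a^*_{tt} \coloneqq 0$, and let
    \[
        \psi(z, z') \coloneqq
        \sum_{t \in z^*} \sum_{t' \in z'^*} a^*_{tt'}.
    \]
    Join two clean persons by an edge if $\psi(z, z') > \kappa L$.  Take
    a maximal matching $(z_1, z'_1), \dotsc, (z_M, z'_M)$ in this graph.
    The matched persons are the third kind.

    \begin{lemma}                                      \label{lem:match}
        $M \leq 150 |V| W / (\kappa^2 L)$.
    \end{lemma}

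    \begin{IEEEproof}
        Let $\|\cdot\|$ be the Frobenius norm.  By
        Lemma~\ref{lem:tangle},
        \[
            \Lambda \coloneqq \|a^*\|^2
            = p \sum_{x \in V} \sum_{t \neq t' \in x^*} a^*_{tt'}
            \leq 50 k' W.
        \]
        Put $X \coloneqq pML$ and $B_{tt'} \coloneqq p |\{i : t \in
        z_i^*,\, t' \in z_i'^*\}|$.  Summing $\psi$ over the matching
        gives
        \[
            \kappa X \leq \sum_{t, t'} a^*_{tt'} B_{tt'}
            \leq \sqrt\Lambda \, \|B\|.
        \]
        Next, $\|B\|^2 = p^2 \sum_{i,j} |z_i^* \cap z_j^*| \, |z_i'^*
        \cap z_j'^*|$.  Separating the terms $t = t'$ from the terms $t
        \neq t'$, we have
        \begin{align*}
            p^2 \sum_{i,j} |z_i^* \cap z_j^*|^2
            & = \sum_{t, t'} \bigl( p |\{i : t, t' \in z_i^*\}| \bigr)^2
                \\
            & \leq 0.8 p \sum_i |z_i^*| + \Lambda
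                \leq 2X + \Lambda.
        \end{align*}
        The same holds for the $z'_i$, so $\|B\|^2 \leq 2X + \Lambda$ by
        Cauchy--Schwarz.  Hence $\kappa^2 X^2 \leq \Lambda (2X +
        \Lambda)$, which forces $X \leq 3 \Lambda / \kappa^2$.
    \end{IEEEproof}

    Call the unmatched clean persons \emph{good}.  All but $O(|V| W / L)
    + o(n)$ cheap persons are good, with an absolute implied constant.
    Any two good persons have $\psi(z, z') \leq \kappa L$.

\subsection{Recognizing a good person}

    Let $\Gamma(z)$ be the union of the pools of the tests in $z^\circ$.
    We say that $z$ \emph{stands out} in $S$ if $|S \cap \Gamma(z)| \geq
    0.9 |z^\circ|$.  Our rule returns any good person who is hidden and
    stands out, if there is one.

    \begin{lemma}                                       \label{lem:rule}
        For good $z$, this rule has $e_z \leq 50 u(z) / L + o(1)$.
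    \end{lemma}

    \begin{IEEEproof}
        Exactly $|z^\circ| - F$ arrivals turn some test of $z^\circ$
        positive, and they are distinct members of $\Gamma(z)$.  So $z$
        stands out if $F \leq 0.1 L$.  By Markov's inequality, both $F
        \leq 0.1 L$ and $K \leq 0.02 L$ hold except with probability $50
        u(z) / L$.

        Fix another good person $z'$.  Give weight $p$ to each pair $(t,
        x)$ with $t \in z^\circ$ and $x \in \Pool(t) \cap \Gamma(z')$.
        We bound the total weight by removing classes of pairs in turn,
        using \eqref{for:clean} and Lemma~\ref{lem:tangle}.
        \begin{itemize}
            \item Pairs with $t \in z'$ weigh at most $4 \kappa L$.
            \item Pairs with $t \notin z^*$ weigh at most $8 u(z)$.
            \item Pairs with $t \notin x^*$ weigh at most $u(z)$.
            \item Pairs in which $x$ joins a second test of $z^*$ weigh
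                at most $50 u(z)$.
        \end{itemize}
        The remaining pairs have distinct $x$.  For each, choose $t' \in
        x \cap z'^\circ$, and note that $t' \neq t$.
        \begin{itemize}
            \item Pairs with $t' \notin z'^*$ weigh at most $8 u(z')$.
            \item Pairs with $t' \notin x^*$ weigh at most $u(z')$.
            \item The rest weigh at most $\psi(z, z')$.
        \end{itemize}
        The total is at most $73 \kappa L$.  Since regular tests have
        $\nu_t \geq 1/2$,
        \[
            \sum_{t \in z^\circ} \Prob \{x_t \in \Gamma(z')\}
            \leq 146 \kappa L \leq 0.02 L.
        \]

        Let $w \coloneqq |z'^\circ| \geq L$.  The variable
        \[
            |S_0 \cap \Gamma(z')|
            + |\{t \in z^\circ : x_t \in \Gamma(z')\}|
        \]
        is a sum of independent indicators and has mean at most $0.82
        w$.  If $K \leq 0.02 L$ and $z'$ stands out in $S_z$, then this
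        variable is at least $0.88 w$.  By the Chernoff bound, that has
        probability at most $e^{-L/500}$.

        Except with probability $o(1)$, $S_z$ hides $z$ and $S_0$ hides
        nobody.  Then every hidden $z'$ shares a test with someone who
        shares a test with $z$.  This leaves a fixed set of at most
        $(\ln^6(n) / p)^2 = N^{2+o(1)} \leq e^{\kappa L}$ rivals.  A
        union bound over them contributes $o(1)$.
    \end{IEEEproof}

\subsection{Section wrap up}

    Use Lemma~\ref{lem:rule} and \eqref{for:u} for good persons and $e_z
    \leq 1$ for the other cheap persons.  For an absolute constant
    $C_0$, the sum of $e_z$ over cheap $z$ is then at most $C_0 |V| W /
    L + o(n)$.  By Lemma~\ref{lem:entropy} and \eqref{for:Dz},
    \[
        \sum_{z \text{ cheap}} \Bigl( \Cost(z) - \frac{g(z)}{5} - L \Bigr)
        \geq - C_0 |V| W \frac{\ln N}{L} - o(nL).
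    \]
    For the remaining persons, apply Lemma~\ref{lem:entropy} with $e_z
    \leq 1$, and average the result with the inequality $\Cost(z) \geq L
    + \ln N$.  This gives
    \[
        \sum_{z \text{ not cheap}}
        \Bigl( \Cost(z) - \frac{g(z)}{10} - L \Bigr) \geq - o(nL).
    \]
    Add the two displays and use \eqref{for:cost} and $c_1 < 1/10$:
    \[
        \frac{\ln(2)^2 m}{k'}
        \geq L + \Bigl( c_1 - C_0 \frac{\ln N}{L} \Bigr) W - o(L).
    \]
    With $c_0 \coloneqq \min(\kappa/4,\, c_1 / (2 C_0))$, the
    coefficient of $W$ is positive.  This proves Theorem~\ref{thm:COMP}.

    For Corollary~\ref{cor:gap}, we shrink the population as in
    \cite{CGH21}.  Let $n' \coloneqq \lceil k^{1/(1-c_0)} \rceil$.  A
    random $k$-subset of a random $n'$-subset is a uniform $k$-set.  So,
    within some $n'$-subset, a random $k$-set hides someone with
    vanishing probability.  Apply Theorem~\ref{thm:COMP} to COMP on that
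    subset.

\section{Our Change to PCNS to Prove Theorem~\ref{thm:SSS}}
                                                         \label{sec:SSS}

    We stop PCNS early and continue with many GT instances of constant
    size.  Most of these have a unique smallest explanation, so any
    other explanation must send extra persons to them.  Counting the
    extra persons proves (c).  Concatenation followed by list recovery
    comes from \cite{INR10}, and the table is the four-Russians trick
    \cite{ADK70}.  We assume that $\ee < 1/20$ and prove (a) with $1 +
    O(\ee)$, which suffices.

\subsection{Phase I: finding the blocks}

    Label the persons by strings of $\lceil \log_2 n \rceil$ bits and
    put $\beta \coloneqq \ee (1 - \theta) / 16$.  A \emph{block} is the
    set of persons with a given prefix of length $\lceil \log_2 (k
    n^\beta) \rceil$.  It has at most $2 n^{1-\beta} / k$ members.

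    Run the grow-and-prune phase of PCNS up to this length.  That is,
    for each length above $\log_2 k$, hash the prefixes into $16k$
    tests, and extend a prefix only if its test is positive.  This
    spends $\ee k \log_2(n/k) + O(k)$ tests.  Call the surviving blocks
    and their members \emph{listed}.  Every infected person is listed,
    whatever $S$ and the hash function are.  If $|S| = k$, then with
    probability $1 - o(1)$ the phase takes $O(k \ln n)$ operations and
    lists $O(k)$ blocks \cite{PrS20}, \cite[Section~III]{WGG24}.

\subsection{Phase II: layers, cells, and slots}

    Let $b$ be a large integer depending on $\theta$ and $\ee$.  Put
    \begin{gather*}
        \lambda \coloneqq b^3, \quad
        q \coloneqq \Bigl\lceil \frac{\lambda}{\ln 2} \Bigr\rceil, \quad
        R \coloneqq \lceil e^{(1-\ee) b} \rceil, \quad
        \zeta \coloneqq \frac{\ee^2}{6 \lambda b}, \\
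        d \coloneqq \bigl\lceil (1 + 10\ee)
            \max(\ln(n/k), \log_2 k) / b \bigr\rceil.
    \end{gather*}
    One more constant, $h$, will be chosen after $b$.

    Phase II has $d$ \emph{layers}.  A layer has $\lceil k / (\lambda h)
    \rceil$ \emph{cells}, a cell has $h$ \emph{slots}, and a slot is an
    array of tests with $b$ rows and $q$ columns.  This makes $(1 +
    O(\ee)) \mS$ tests.  In each layer, the hash function makes the
    following choices uniformly and independently.
    \begin{itemize}
        \item Each block gets a cell.
        \item Each person gets a slot in the cell of their block, and a
            \emph{symbol} in $\{1, \dotsc, R\}$.
        \item In each slot, each symbol \emph{covers} one test per row.
    \end{itemize}
    A person joins the $b$ tests that their symbol covers in their slot.

    A slot is \emph{rigid} for a set $X$ of persons if it holds $j \leq
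    2\lambda$ members of $X$, their symbols are distinct, and no other
    set of at most $j$ symbols covers exactly the same tests.  Let
    $U(X)$ be the set of members of $X$ whose slot is not rigid for $X$
    in more than $\zeta d$ layers.  A test is \emph{private} to $z \in
    X$ if $z$ is the only member of $X$ in it.

\subsection{The decoder}

    All tests mentioned from now on belong to Phase II.

    Step One: for each slot, find a smallest set of symbols that covers
    exactly the positive tests.  If it has more than $2\lambda$ symbols,
    replace it by the empty set.  A person is \emph{named} in a layer if
    their symbol belongs to the set found for their slot.

    Step Two: let $S_1$ be the set of listed persons who are named in at
    least $(1 - \ee) d$ layers.

    Step Three: let $\hat S$ be the set of listed persons $z$ who, in at
    least $\ee d$ layers, join a positive test that contains no member
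    of $S_1 \setminus \{z\}$.

    Step Four: put $E \coloneqq U(\hat S) \cup (S_1 \setminus \hat S)$.
    Declare $\hat S$ if the following checks pass, and give up
    otherwise.
    \begin{itemize}
        \item[C1.] $|\hat S| = k$, and $\hat S$ produces the observed
            outcomes.
        \item[C2.] Each member of $\hat S$ has at least $2 \ee d$
            private tests.
        \item[C3.] Each listed person $z$ shares a slot with $E
            \setminus \{z\}$ in at most $\zeta d$ layers.
    \end{itemize}

\subsection{WA analysis: how wrong can an answer be?}

    We bound the wrong-answer (WA) event without using randomness.  Let
    $S$ be any infected set and suppose that the checks pass.  Put $A
    \coloneqq \hat S \setminus S$, $B \coloneqq S \setminus \hat S$, $U
    \coloneqq U(\hat S)$, and $\Delta \coloneqq |S| - k = |B| - |A|$.
    Everyone in $A \cup B$ is listed.  Let $A_\sigma$ and $B_\sigma$ be
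    the numbers of members of $A$ and $B$ in slot $\sigma$.

    Let $\sigma$ be rigid for $\hat S$.  By C1, the symbols of $S$ and
    of $\hat S$ cover the same tests of $\sigma$.  So $B_\sigma \geq
    A_\sigma$.  If equality holds, we call $\sigma$ \emph{balanced}.  In
    a balanced slot the two sets of symbols coincide, so every member of
    $B$ there is named.  Let $I$ be the sum of $B_\sigma$ over all slots
    that are not balanced, including the nonrigid ones.

    We first bound $I$ from above.  A rigid slot that is not balanced
    has $B_\sigma \leq 3\lambda (B_\sigma - A_\sigma)$, because
    $A_\sigma \leq 2\lambda$.  Since $\sum_\sigma (B_\sigma - A_\sigma)
    = d \Delta$,
    \begin{align}
        I & \leq 3\lambda \Bigl( \sum_{\text{rigid}} (B_\sigma - A_\sigma)
            + \sum_{\text{nonrigid}} B_\sigma \Bigr) \notag\\
        & = 3\lambda \Bigl( d \Delta + \sum_{\text{nonrigid}} A_\sigma
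            \Bigr) \notag\\
        & \leq 3 \lambda d (\Delta + \zeta |A| + |A \cap U|).
                                                       \label{for:above}
    \end{align}

    Next we bound $I$ from below.  Each member of $B \setminus S_1$ is
    unnamed in at least $\ee d$ layers, and so contributes at least $\ee
    d$.  The members of $B \cap S_1$ belong to $E$.  A balanced slot
    holds at least as many members of $A$ as of $B \cap S_1$.  Applying
    C3 to the members of $A$, we see that the members of $B \cap S_1$
    visit balanced slots at most $\zeta d |A|$ times in total.
    Therefore
    \begin{equation}
        I \geq \ee d |B| - \zeta d |A|.                \label{for:below}
    \end{equation}

    Finally, by C2, the members of $A \cap U$ have at least $2 \ee d |A
    \cap U|$ private tests.  These tests are positive, so each contains
    a member of $B$.  By C3, a member of $B$ joins at most $b \zeta d$
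    of them.  By the choice of $\zeta$, it follows that $3 \lambda |A
    \cap U| \leq \ee |B| / 4$.

    Combine this with \eqref{for:above}, \eqref{for:below}, and
    $(3\lambda + 1) \zeta \leq \ee/4$ to get
    \[ \tfrac34 \ee |B| \leq 3 \lambda \Delta + \tfrac14 \ee |A|. \]
    Substituting $|A| = |B| - \Delta$ gives $\ee |B| / 2 \leq (3\lambda
    - \ee/4) \Delta$.  So $\Delta \geq 0$ and $|A| + |B| \leq 2 |B| \leq
    12 \lambda \Delta / \ee$.  This proves (c).

\subsection{What happens in one layer?}

    Now let $S$ be a uniform $k$-set, and put $r_0 \coloneqq \lceil 2 /
    \beta \rceil$.  A given block has more than $r_0$ infected members
    with probability at most $(2 n^{-\beta})^{r_0} = O(n^{-2})$.  So we
    may fix an $S$ with at most $r_0$ members in each block.  The layers
    are then independent.  From now on, rigidity and privacy refer to
    $S$.  Part (iii) below is a constant-size version of the uniqueness
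    theorem in \cite{CGH20}.

    \begin{lemma}                                       \label{lem:slot}
        For $b$ large, any constant $h$, and $n$ large, the following
        hold in each layer.
        (i) A healthy person is named with probability at most
            $e^{-(1-2\ee) b}$, even given all hash values other than the
            symbols of healthy persons.
        (ii) An infected person has no private test with probability at
            most $2^{-(1-\ee) b}$.
        (iii) The slot of an infected person is not rigid with
            probability at most $\zeta / 20$.
    \end{lemma}

    \begin{IEEEproof}
        The probability in (i) is at most $2\lambda / R$.  For the rest
        of the proof, asymptotic notation refers to $b \to \infty$.

        Let the slot of a given infected person hold $j$ infected
        persons.  Blocks contribute to $j$ independently, at most $r_0$
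        each.  By Bernstein's inequality, $|j - \lambda| \leq \lambda /
        \sqrt b$ except with probability $e^{-\Omega(b^2)}$.  The $j$
        symbols are then distinct except with probability $4 \lambda^2 /
        R$.  Condition on such symbols.  Independently in each row, a
        given symbol has a private test with probability $(1 -
        1/q)^{j-1} = 1/2 + o(1)$.  This proves (ii).

        For (iii), let $J$ range over the nonempty subsets of the $j$
        symbols.  In row $l$, let $u_l$ count the negative tests, and
        let $v_l(J)$ count the positive tests that are covered only by
        symbols in $J$.  We claim that, except with probability
        $e^{-b/30}$,
        \begin{itemize}
            \item each of the $j$ symbols has at least $b/3$ private
                tests;
            \item $u_l = (1/2 + o(1)) q$ in every row; and
            \item for every $J$, $u_l + v_l(J) = (e^{|J|/q} / 2 + o(1))
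                q$ in all but $b^{3/4}$ rows.
        \end{itemize}
        The first item is Hoeffding's inequality.  The other two count
        the tests missed by a set of symbols.  By McDiarmid's
        inequality, such a count deviates from its mean by $b^{-1/4} q$
        with probability $e^{-\Omega(\lambda / \sqrt b)}$.  It does so
        in $b^{3/4}$ rows with probability at most $2^b
        e^{-\Omega(\lambda b^{1/4})}$, which survives a union bound over
        the at most $2^{2\lambda}$ sets $J$.

        These items imply that, for every $J$,
        \begin{equation}
            \sum_{l=1}^b \ln \binom{u_l + v_l(J)}{v_l(J)}
            \geq (1 - o(1)) b |J|.                     \label{for:binom}
        \end{equation}
        Indeed, if $|J| \leq q/100$, then each term is at least $v_l(J)
        \ln(u_l / |J|) \geq 3 v_l(J)$, and $\sum_l v_l(J) \geq b |J| /
        3$.  Otherwise, put $s \coloneqq e^{|J|/q} - 1 \leq 1 + o(1)$.
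        All but $b^{3/4}$ terms equal
        \[ \frac q2 \bigl( \ln(1 + s) + s \ln(1 + 1/s) + o(1) \bigr). \]
        For $0 < s \leq 1$, we have $-s \ln s \geq s (1 - s) \geq (1 -
        s) \ln(1 + s)$, which says that $s \ln(1 + 1/s) \geq \ln(1 +
        s)$.  So these terms are at least $q \ln(1 + s) - o(q) = (1 -
        o(1)) |J|$.

        A rival set of at most $j$ symbols drops some $J$ and adds at
        most $|J|$ new symbols.  In row $l$, the kept symbols miss $u_l
        + v_l(J)$ tests.  The new symbols must cover a prescribed
        $v_l(J)$-subset of these and no others.  By symmetry, all
        subsets of that size are equally likely.  So, by
        \eqref{for:binom}, some rival succeeds with probability at most
        \[
            \sum_{i \geq 1} \bigl( j (R + 1) e^{-(1 - o(1)) b} \bigr)^i
            \leq e^{-\ee b + o(b)}.
        \]
        All failure probabilities are exponentially small in $b$,
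        whereas $\zeta = \ee^2 / (6 b^4)$.
    \end{IEEEproof}

\subsection{How often does the decoder give up?}

    Call a person \emph{odd} if they are infected and in nonrigid slots
    in more than $\zeta d$ layers, or healthy and named in at least $(1
    - \ee) d$ layers.  Define \emph{nearly odd} in the same way, with
    the thresholds $\zeta d / 2$ and $(1 - 2\ee) d$.

    \begin{lemma}                                        \label{lem:odd}
        There are constants $r$ and $h$ such that, with probability $1 -
        o(1)$, each block has at most $r$ healthy odd members, and each
        person shares a slot with other odd persons in at most $\zeta d$
        layers.
    \end{lemma}

    \begin{IEEEproof}
        By Lemma~\ref{lem:slot} and the Chernoff bound, an infected
        person is nearly odd with probability at most $e^{-\zeta d / 2}$.
        A healthy person is nearly odd with probability at most
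        \[ 2^d e^{-(1 - 2\ee)^2 b d} \leq (k/n)^{1+\ee}. \]
        Recall that $d = \Theta(\ln n)$.  By Markov's inequality, there
        is $\eta \in (0, \ee (1 - \theta))$, independent of $h$, such
        that at most $k n^{-\eta}$ persons are nearly odd with
        probability $1 - o(1)$.  Put $r \coloneqq \lceil 3 / \eta
        \rceil$.

        Under the conditioning in Lemma~\ref{lem:slot}(i), healthy
        persons are odd independently.  So a given block has $r$ of them
        with probability at most $(2 (k/n)^\ee)^r = O(n^{-3})$.  This
        proves the first claim.

        Two members of one block share a slot in more than $\rho
        \coloneqq \zeta d / (2 r_0 + 2r)$ layers with probability at
        most $2^d h^{-\rho}$.  Choose $h$ so that this is at most
        $n^{-3}$.  Then, with probability $1 - o(1)$, everyone meets the
        other odd members of their own block in at most $\zeta d / 2$
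        layers.

        Now fix a block and a set of $r$ layers.  Let $X$ be the set of
        persons who are nearly odd on the evidence of the other $d - r$
        layers alone.  For large $n$, $X$ contains all odd persons.  It
        contains only nearly odd persons, and it is independent of the
        $r$ chosen layers.  Given any value of $X$ with $|X| \leq k
        n^{-\eta}$, the block shares its cell with a member of $X$ from
        another block in all $r$ layers with probability at most
        $(\lambda h n^{-\eta})^r = O(n^{-3})$.  Take a union bound over
        the at most $n d^r$ choices.  So everyone meets odd persons from
        other blocks in fewer than $r \leq \zeta d / 2$ layers.
    \end{IEEEproof}

    By Lemma~\ref{lem:slot}(ii), an infected person has private tests in
    fewer than $2 \ee d$ layers with probability at most
    \[ 2^d \, 2^{-(1 - \ee)(1 - 2\ee) b d} \leq k^{-1-\ee}. \]
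    Assume that this happens to nobody and that the conclusions of
    Lemma~\ref{lem:odd} hold.

    An infected person in a rigid slot is named.  Since $\zeta < \ee$,
    everyone in $S \mathbin\triangle S_1$ is therefore odd.  An infected
    $z$ meets $S_1 \setminus S$ in at most $\zeta d$ layers.  So $z$ has
    a private test free of $S_1 \setminus \{z\}$ in at least $\ee d$
    layers, and $z \in \hat S$.  If a healthy $z$ joins a positive test
    free of $S_1 \setminus \{z\}$, then that test contains a member of
    $S \setminus S_1$.  This happens in at most $\zeta d$ layers, so $z
    \notin \hat S$.  Hence $\hat S = S$.  Everyone in $E$ is then odd,
    and C1--C3 all pass.

\subsection{TLE analysis: how many operations?}

    It remains to control the time-limit-exceeded (TLE) event.  There
    are $O(kd)$ slots, each of constant size.  So Step One, and deciding
    which slots are rigid, take $O(kd)$ operations by exhaustive search.

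    The other work is done by queries.  A \emph{query} specifies a
    block, a threshold, and, for each layer, a subset of the $hR$
    slot--symbol pairs of the block's cell.  It returns the members of
    the block whose pair lies in the subset in at least the threshold
    number of layers.  If there are more than $r_0 + r$ such members,
    the decoder gives up.  Three queries per listed block suffice.
    \begin{itemize}
        \item Step Two asks about the pairs found in Step One.
        \item Step Three asks about the pairs that cover a positive test
            free of $S_1$.  This finds $\hat S \setminus S_1$.
        \item C3 asks about all pairs in slots that hold a member of
            $E$.  It fails if anyone outside $E$ is returned.
    \end{itemize}
    The $O(k)$ members of $S_1$, $\hat S$, and $E$ are examined
    directly, using one counter per test and per slot.  On the event of
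    the previous subsection, queries return only infected or odd
    persons, so none returns more than $r_0 + r$.

    There are at most $n (d + 1) 2^{hRd} = n^{O(1)}$ possible queries,
    and their answers can be tabulated in polynomial time before any
    test is performed.  A query then costs $O(d)$ operations, and the
    decoder takes $O(kd) = O(k \ln n)$.  Without the table, we scan the
    block in $O(d n^{1-\beta} / k)$ operations, for a total of
    $O(n^{1-\beta} \ln n)$.  The decoder gives up if it exceeds these
    bounds.  This does not affect (c), and it adds $o(1)$ to the error
    probability.

\subsection{Section wrap up}

    The two phases spend $(1 + O(\ee)) \mS$ tests.  Parts (b) and (c)
    hold for every hash function.  The error probability, averaged over
    the hash function, vanishes, so it vanishes for some fixed hash
    function.  This proves Theorem~\ref{thm:SSS}.

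\begin{thebibliography}{99}

\bibitem{AJS19}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information
theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15,
no.~3--4, pp.~196--392, 2019.

\bibitem{JAS19}
O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing
algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf.
Theory}, vol.~65, no.~2, pp.~707--723, 2019.

\bibitem{WGG24}
H.-P. Wang, R.~Gabrys, and V.~Guruswami, ``Quickly-decodable group
testing with fewer tests: Price--Scarlett and Cheraghchi--Nakos's
nonadaptive splitting with explicit scalars,'' arXiv:2405.16370, 2024.

\bibitem{PrS20}
E.~Price and J.~Scarlett, ``A fast binary splitting approach to
non-adaptive group testing,'' in \emph{APPROX/RANDOM}, 2020,
pp.~13:1--13:20.

\bibitem{ChN20}
M.~Cheraghchi and V.~Nakos, ``Combinatorial group testing and sparse
recovery schemes with near-optimal decoding time,'' in \emph{FOCS}, 2020,
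pp.~1203--1213.

\bibitem{CGH20}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick,
``Information-theoretic and algorithmic thresholds for group testing,''
\emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, pp.~7911--7928, 2020.

\bibitem{CGH21}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal
group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, no.~6,
pp.~811--848, 2021.

\bibitem{Ald17}
M.~Aldridge, ``The capacity of Bernoulli nonadaptive group testing,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7142--7148, 2017.

\bibitem{MeT11}
M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal
two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3,
pp.~1736--1745, 2011.

\bibitem{DVP15}
A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii, and V.~Yu. Shchukin,
``Almost disjunctive list-decoding codes,'' arXiv:1407.2482, 2014.

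\bibitem{MNS22}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof
of the spread lemma,'' arXiv preprint, 2022.

\bibitem{Bre81}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.

\bibitem{INR10}
P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable non-adaptive
group testing,'' in \emph{SODA}, 2010, pp.~1126--1142.

\bibitem{ADK70}
V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Farad\v{z}ev, ``On
economical construction of the transitive closure of a directed graph,''
\emph{Soviet Math. Dokl.}, vol.~11, pp.~1209--1210, 1970.

\end{thebibliography}

\end{document}
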